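# Kernel machines: three channels force a feedforward architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel machine is a Hilbert space of nonlinear maps $f$ for which the equation $x=\psi+f(x)$ is always well posed. Vertechi and Bergomi construct such spaces from filtrations, which order the computation in finitely many layers or in a continuum of layers. We prove a converse for Lipschitz kernels that are invariant under translations and under rotations of $m$ channels. When $m\ge3$, uniqueness of solutions alone implies that a filtration exists, with no compactness assumption. Fixed-point iteration then converges superexponentially for all weights. The threshold is exact: with one or two channels, we construct kernel machines that are fully recurrent.

## 1 Introduction

**Background.** Many neural architectures compute the solution of an equation $x=\psi+f(x)$, where $\psi$ is the input and $x$ collects the activity of all neurons [2]. The usual way to keep this equation well posed is to constrain the weights, by a contraction or monotonicity condition [7, 21]. Vertechi and Bergomi [19] ask instead for a whole Hilbert space of well-posed maps, which they call a *kernel machine*. In such a space, training is unconstrained and a representer theorem holds, so they propose it as a setting for architecture search.

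Both of their constructions [19, Prop. 1 and Thm. 5] start from an order of computation chosen in advance, as does their later work [20]. This leaves open whether the order is needed. There are reasons for doubt:

- A linear space of nilpotent matrices need not be triangularizable [11].
- There are Boolean networks with no causal order that have a unique fixed point for every choice of local operations [3].
- In infinite dimension, even a single quasinilpotent operator can lack invariant subspaces [22].

The closest positive results are linear. Ringrose triangularized compact operators [14], and de Pagter found invariant bands for positive compact quasinilpotent ones [5]. Marcoux, Mastnak and Radjavi [10] and Drnovšek [6] obtain chains of invariant bands from spectral conditions on compressions. Their results cover discrete measure spaces, finite-rank operators and certain trace-class operators.

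**Aim.** We want to determine which architectures a kernel machine can contain. We keep the regularity and the symmetries of the Gaussian infinite-depth kernel used in [19], but we assume no layers, no time variable and no set of neurons.

**Contributions.** Consider Lipschitz kernels on $Y^m$, with $Y$ a separable Hilbert space, that are invariant under translations and under $SO(m)$. We prove that *all kernel machines in this class are feedforward if and only if $m\ge3$ or $\dim Y<\infty$*. Here, feedforward allows discrete layers, continuous depth and any mixture of the two.

For $m\ge 3$, it suffices to assume that each equation $x=\psi+f(x)$ has at most one solution. Existence follows, and $n$ steps of fixed-point iteration have Lipschitz constant at most $(7\lambda\|f\|/\sqrt n)^n$, where $\lambda$ is the Lipschitz constant of the kernel. The main ingredient is a triangularization theorem for operators that need not be compact, positive, or given by an integral kernel.

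For $m=1$ and $m=2$, we give kernel machines in which no part of the state can be computed before the rest.

**Structure.** Section 2 fixes the definitions and extracts a space of neurons from a kernel. Section 3 proves the triangularization theorem. Section 4 derives the classification, and Section 5 constructs the recurrent machines.

## 2 Kernel machines

Hilbert spaces are real and separable, unless we complexify them. Measurable sets and functions are taken modulo null sets, and $1_S$ also denotes multiplication by the indicator of $S$. The *support* of a family of functions is the smallest set outside which they all vanish. We write $|\cdot|$ for pointwise norms.

### 2.1 Kernels and filtrations

Let $H$ be a reproducing kernel Hilbert space of maps from a Hilbert space $X$ to itself. Its kernel $K\colon X\times X\to\mathcal L(X)$ satisfies $\langle f(x),v\rangle=\langle f,K(\cdot,x)v\rangle$. Unlike [19], we do not require the values of $K$ to be self-adjoint. Define $\delta_{x,u}\colon X\to H$ by
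$$\delta_{x,u}v=K(\cdot,x+u)v-K(\cdot,x)v,\qquad\text{so that}\qquad \delta_{x,u}^*f=f(x+u)-f(x).$$

**Definition 1** [19]. $K$ is a *kernel machine* if $\mathrm{id}-f$ is a homeomorphism for every $f\in H$, and the *stable state* $(\mathrm{id}-f)^{-1}(\psi)$ is jointly continuous in $f$ and $\psi$.

**Definition 2.** The kernel $K$ is

- *$\lambda$-Lipschitz* if $\|\delta_{x,u}\|\le\lambda\|u\|$ for all $x,u$;
- *stationary* if $K(x+b,y+b)=K(x,y)$ for all $x,y,b$;
- *isotropic with $m$ channels* if $X=Y^m$ and $K(Qx,Qy)=QK(x,y)Q^{-1}$ for all $Q\in SO(m)$, where $(Qx)_j=\sum_lQ_{jl}x_l$.

The first condition is the regularity hypothesis of [19, Thm. 5]. The infinite-depth kernel of [19, Sect. 4.3.1], built from a Gaussian on $\mathbb R^m$, has all three properties.

A *filtration* is an increasing family $\{X_t\}_{t\in[0,1]}$ of closed subspaces with $X_1=X$ and $X_t=\bigcap_{s>t}X_s$ for $t<1$. Let $X_{t-}$ be the closure of $\bigcup_{s<t}X_s$, with $X_{0-}=0$. Let $\pi_t$ and $\pi_{t-}$ be the corresponding orthogonal projections.

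**Definition 3.** $K$ is *feedforward* if there is a filtration such that
$$\pi_t\circ f=\pi_t\circ f\circ\pi_{t-}\qquad\text{for all }f\in H,\ t\in[0,1].$$

In words, the output up to depth $t$ depends only on the state before depth $t$. A finite filtration gives a layered network with shortcut connections, and a continuous one gives an abstract Volterra equation. Both families of kernel machines in [19] are feedforward.

### 2.2 The neurons of a stationary kernel

The following form of Bochner's theorem presents a stationary kernel as a layer of neurons with sinusoidal activations. Let $E$ be the complex space $\ell^2$, regarded as a real Hilbert space.

**Proposition 1.** *Let $K\neq0$ be stationary and $\lambda$-Lipschitz. There are a standard probability space $(\Omega,\nu)$, a linear isometry $f\mapsto\hat f$ of $H$ into $L^2(\nu;E)$, and bounded linear maps $\xi\colon X\to L^2(\nu;\mathbb R)$ and $\beta\colon X\to L^2(\nu;E)$ such that $\beta X$ has support $\Omega$ and*
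$$f(x)=\beta^*\big(e^{i\xi x}\hat f\big),\tag{1}$$
$$\|\delta_{x,u}v\|^2=\int|e^{i\xi u}-1|^2\,|\beta v|^2\,d\nu,\tag{2}$$
$$\int|\xi u|^2|\beta v|^2\,d\nu\le\lambda^2\|u\|^2\|v\|^2.\tag{3}$$

*Proof.* The vectors $K(\cdot,x)v$ depend continuously on $(x,v)$ and span a dense subspace of $H$. Hence $H$ is separable, and the translations $U_xf=f(\cdot+x)$ form a strongly continuous commutative group of orthogonal operators.

By the spectral theorem, the complexification of $H$ embeds in some $L^2(\nu;E)$ so that the von Neumann algebra generated by the $U_x$ becomes $L^\infty(\nu)$, acting by multiplication. Stone's theorem gives real measurable functions $\xi x$ with $U_{tx}=e^{it\xi x}$. The group law makes $\xi$ linear.

Let $\beta v$ be the image of $K(\cdot,0)v$. Then the image of $K(\cdot,x)v$ is $e^{-i\xi x}\beta v$, which proves (1) and (2). Replacing $u$ by $tu$ in (2) and letting $t\to0$ gives (3), by Fatou's lemma.

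Let $w=\sum_j2^{-j}|\beta e_j|^2$, for an orthonormal basis $(e_j)$ of $X$. Every $\hat f$ vanishes on $\{w=0\}$, so we discard that set. Replace $\nu$ by the normalization of $w\nu$, and rescale the embedding so that it stays isometric. This makes $w$ a positive constant. Summing (3) over $v=2^{-j/2}e_j$ now shows that $\xi$ is bounded. ∎

A point of $\Omega$ is thus a neuron, which reads the state through $\xi$ and writes to it through $\beta^*$. The weights are $\hat f$, and the operator $\xi\beta^*$ describes the connections between neurons.

## 3 Loops and depth

A finite directed graph without cycles admits a layering. This section proves an analogue for operators such as $\xi\beta^*$.

### 3.1 Wirings

Let $(\Omega,\nu)$ be a standard probability space, $E$ any Hilbert space, and $L^2=L^2(\nu;E)$.

**Definition 4.** A *wiring* on a Hilbert space $Y$ is a pair of bounded linear maps $A,B\colon Y\to L^2$ such that, for some $\lambda$,
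$$\int|Ay|^2|By'|^2\,d\nu\le\lambda^2\|y\|^2\|y'\|^2\qquad\text{for all }y,y'\in Y.\tag{4}$$
We write $T=AB^*$.

Operators act on tuples componentwise, and tuples carry Euclidean norms. By summation, (4) also holds for $y,y'\in Y^n$. Therefore, by Cauchy–Schwarz, for $g\in(L^2)^n$, $y\in Y^n$ and a scalar function $c$,
$$|g|\le c\,|Ay|\quad\Longrightarrow\quad\|B^*g\|\le\lambda\|c\|_2\|y\|.\tag{5}$$

**Definition 5.** A *loop* is a nonzero $g\in(L^2)^n$, for some $n$, such that $|g|\le N|Tg|$ for some constant $N$. A *depth function* is a measurable $\tau\colon\Omega\to[0,1]$ such that

1. $1_{\{\tau\le t\}}T1_{\{\tau\ge t\}}=0$ for all $t$;
2. if $\nu(\tau=t)>0$, then $\{\tau\ge t\}=\{\tau>s\}$ for some $s\in[0,t)$.

In a loop, every active neuron receives enough input to sustain its activity. The second condition on $\tau$ is only a convenient normalization.

We call a set $S$ *initial* if $1_ST1_{\Omega\setminus S}=0$. We call a set $D$ of positive measure *irreducible* if $1_{D'}T1_{D\setminus D'}\ne0$ whenever $D'\subset D$ and $0<\nu(D')<\nu(D)$.

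**Lemma 1.** *If $1_DT1_D=0$ for every irreducible $D$, then there is a depth function.*

*Proof.* Take a maximal chain of initial sets. Monotone limits of initial sets are initial, so the measures of the members of the chain form a closed set $\Sigma$ containing $0$ and $1$. Let $S_t$ be the largest member of measure at most $t$. This family is increasing and right-continuous, hence $S_t=\{\tau\le t\}$ for a measurable $\tau$.

The set $D=\{\tau=t\}$ has positive measure only if $t$ is the right endpoint of a gap $(s,t)$ of $\Sigma$. Then $D=S_t\setminus S_s$, which gives condition 2. If $D'\subset D$ satisfies $1_{D'}T1_{D\setminus D'}=0$, then $S_s\cup D'$ is initial. By maximality, $D$ is irreducible, so $1_DT1_D=0$. Since $\{\tau<t\}$ and $\{\tau\le t\}$ are initial for every $t$, condition 1 follows. ∎

We will use the following construction twice. Let $\sigma$ be a real measurable function, $\mu$ a finite measure, and $M\ge1$ an integer. Let $q_1<\dots<q_r$ be the distinct $j/M$-quantiles of $\sigma$, for $0<j<M$. They *cut* $\Omega$ into the ordered cells
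$$\{\sigma<q_1\},\quad\{\sigma=q_1\},\quad\{q_1<\sigma<q_2\},\quad\dots,\quad\{\sigma>q_r\}.$$
There are fewer than $M$ *level* cells $\{\sigma=q_j\}$. There are at most $M$ other cells, which we call *light*, and each has measure at most $\mu(\Omega)/M$.

### 3.2 Approximate depth

Rescaling $A$ and $B$ affects none of the notions above. For the rest of Section 3 we assume $\|A\|,\|B\|,\lambda\le1$. We first show that an approximate loop can be trimmed to an exact one.

**Lemma 2.** *Suppose that there are no loops. For every integer $N\ge1$ there is a constant $C_N$ such that, for all $n$ and all $g\in(L^2)^n$,*
$$\|g\|\le C_N\,\big\|(|g|-N|Tg|)_+\big\|_2 .$$

*Proof.* Put $L=256N^2$ and $\theta=1/(448N^2)$. We show that $C_N=\theta^{-L}$ works. Otherwise, there is $g$ with $\|g\|=1$ for which $r=(|g|-N|Tg|)_+$ satisfies $\|r\|_2\le\theta^L$. By the pigeonhole principle, some $\varepsilon\in\{\theta,\dots,\theta^L\}$ satisfies
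$$\nu(\varepsilon<|g|\le\varepsilon/\theta)\le1/L .$$
Note that $\|r\|_2\le\varepsilon$.

Let $\chi(s)=\min\big(1,(4s-1)_+\big)$. For $z\in Y^n$ with $\|z\|\le6\varepsilon$, define
$$e(z)=\begin{cases}g&\text{where }|g|\le\varepsilon,\\[2pt] \chi\!\left(\dfrac{r+N|Az|}{|g|}\right)g&\text{where }|g|>\varepsilon.\end{cases}$$
Since $\chi(s)\le2s$,
$$|e(z)|\le\varepsilon+2r+2N|Az|.\tag{6}$$

Let $D_z=\{|g|>\varepsilon,\ r+N|Az|>|g|/4\}$. As $\|r+N|Az|\|_2\le7N\varepsilon$, Chebyshev's inequality gives
$$\nu(D_z)\le1/L+(28N\theta)^2=2/L.$$
For two points $z,z'$ of the ball, we have $|e(z)-e(z')|\le4N\,1_{D_z\cup D_{z'}}|A(z-z')|$. By (5), the map $z\mapsto B^*e(z)$ has Lipschitz constant at most $4N\sqrt{4/L}=1/2$. By (6), $\|B^*e(0)\|\le3\varepsilon$. The map therefore preserves the ball and has a fixed point $z$, for which $Te(z)=Az$.

Put $g'=g-e(z)$. Wherever $g'\ne0$, we have $r+N|Az|<|g|/2$, and so
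$$N|Tg'|\ge N|Tg|-N|Az|\ge|g|-r-N|Az|\ge|g|/2\ge|g'|/2.$$
Moreover $g'\neq0$, because (6) gives $\|e(z)\|\le15N\varepsilon<1$. Thus $g'$ is a loop, a contradiction. ∎

Next we dualize. The argument is modeled on the proofs that scaled small-gain conditions are necessary in robust control [12, 15].

**Lemma 3.** *Suppose that there are no loops. For every integer $N\ge1$ there is a real measurable function $\sigma_N$ such that*
$$\|1_{\{\sigma_N\le s\}}T1_{\{\sigma_N\ge s\}}\|\le1/N\qquad\text{for all }s\in\mathbb R.$$

*Proof.* The functions $\phi=N^2|Tg|^2-|g|^2$, with $n\ge1$ and $g\in(L^2)^n$, form a convex cone $\mathcal C\subset L^1(\nu)$, since tuples can be concatenated. As $(|g|-N|Tg|)_+^2\le\phi_-$, Lemma 2 gives
$$\int\phi_+\le N^2\|g\|^2\le N^2C_N^2\int\phi_- .$$

Let $C=1+N^2C_N^2$ and $\mathcal W=\{h\in L^\infty(\nu):1\le h\le C\}$, a weak\* compact convex set. For each $\phi\in\mathcal C$, the weight equal to $1$ on $\{\phi\ge0\}$ and to $C$ elsewhere satisfies $\int h\phi\le0$. Sion's minimax theorem [16] applies to a separately continuous bilinear function on two convex sets, one of them compact. It yields
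$$\min_{h\in\mathcal W}\ \sup_{\phi\in\mathcal C}\int h\phi=\sup_{\phi\in\mathcal C}\ \min_{h\in\mathcal W}\int h\phi\le0 .$$
So a single $h\in\mathcal W$ satisfies $N^2\int h|Tg|^2\le\int h|g|^2$ for all $g$.

Put $\sigma_N=-\log h$. If $g$ is supported in $\{\sigma_N\ge s\}$, the last inequality gives $N^2e^{-s}\|1_{\{\sigma_N\le s\}}Tg\|^2\le e^{-s}\|g\|^2$. ∎

### 3.3 Exact depth

It remains to let $N\to\infty$. The difficulty is that the orders defined by the $\sigma_N$ may oscillate, so that all weak limits are trivial. We show that this forces the connections to vanish. The Poisson estimate in Step 3 is a classical device for commuting contractions, in the spirit of [8].

**Theorem 1.** *Every wiring without loops has a depth function.*

*Proof.* Restricting $A$ and $B$ to a set $D$, with normalized measure, gives a wiring without loops whose operator is a positive multiple of $1_DT1_D$. By Lemma 1, it suffices to prove that $T=0$ when $\Omega$ is irreducible.

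Let $c$ be multiplication by a measurable field of contractions of $E$, and put $V=TcT$. We first show that $V=0$. Fix an integer $M\ge1$ and a real number $R>0$.

*Step 1: averaging the approximate orders.* Cut $\Omega$ using $\sigma_N$, $\nu$ and $M$. Let $\kappa_N\colon\Omega\to\{1,\dots,2M\}$ be the index of the cell. Lemma 3 gives
$$\|1_{\{\kappa_N\le l\}}T1_{\{\kappa_N>l\}}\|\le\frac1N\ \text{ for all }l,\qquad\|1_DT1_D\|\le\frac1N\ \text{ for level cells }D.\tag{7}$$
Inserting $1_{\{\kappa_N\le l\}}+1_{\{\kappa_N>l\}}$ next to $c$ shows that the first bound also holds for $V$, with $2/N$ in place of $1/N$.

Along a subsequence, $\kappa_N$ converges weakly in $L^2(\nu)$ to some $\kappa$. For each $k$, choose $N_1<\dots<N_k$ in this subsequence so that $N_1\ge k(2M)^{2k}$ and the functions $\kappa_{N_j}-\kappa$ have pairwise inner products at most $1/k$. Then the mean $\bar\kappa=\frac1k\sum_j\kappa_{N_j}$ satisfies
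$$\|\bar\kappa-\kappa\|_2^2\le(4M^2+1)/k.$$

For $\alpha\in\{1,\dots,2M\}^k$, let $P_\alpha$ be the indicator of $\{\kappa_{N_j}=\alpha_j\text{ for all }j\}$. Call a pair $(\alpha,\alpha')$ *backward* if $\alpha_j<\alpha'_j$ for some $j$. By (7) and the choice of $N_1$,
$$\sum_{\text{backward}}\|P_\alpha TP_{\alpha'}\|\le\frac1k,\qquad\sum_{\text{backward}}\|P_\alpha VP_{\alpha'}\|\le\frac2k.\tag{8}$$
In particular, $\|1_{\{\bar\kappa\le s\}}T1_{\{\bar\kappa>s\}}\|\le1/k$. If $\nu(\kappa=s)=0$, these two projections converge strongly as $k\to\infty$, so $\{\kappa\le s\}$ is initial. Since $\Omega$ is irreducible, $\kappa$ is constant.

*Step 2: a multiplier that almost fixes $V$.* Complexify $L^2$, and give operators the norm
$$\|W\|_*=\sup\{|\langle Wg,g'\rangle|:|g|,|g'|\le1\}\le\|W\|.$$
For a function $p$ on $\mathbb Z^k$, put
$$p\star W=\sum_{\alpha,\alpha'}p(\alpha-\alpha')P_\alpha WP_{\alpha'} .$$
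Then $(pp')\star W=p\star(p'\star W)$. Call $p$ *characteristic* if it is the Fourier transform of a probability measure on the $k$-torus. In that case $p\star W$ is an average of conjugates of $W$ by unimodular scalar functions, so $\|p\star W\|_*\le\|W\|_*$.

Let $\ell(\gamma)=\frac1k\sum_j|\gamma_j|$. The operators
$$e^{-2R\ell}\star V\qquad\text{and}\qquad e^{-2R(\bar\kappa-\kappa)}\,V\,e^{2R(\bar\kappa-\kappa)}$$
have the same blocks at every pair that is not backward. At backward pairs, their coefficients are bounded independently of $k$. The functions $e^{\pm2R(\bar\kappa-\kappa)}$ are uniformly bounded and tend to $1$ in $L^2(\nu)$. With (8), this gives
$$\|e^{-2R\ell}\star V-V\|_*\to0\qquad(k\to\infty).\tag{9}$$

*Step 3: $V$ is close to an average of its diagonal parts.* Consider the characteristic function
$$p(\gamma)=\frac1k\sum_j1_{\{\gamma_j=0\}}.$$
We have $e^{-2R\ell}=e^{-R(1-p)}q$, where $q(\gamma)=\prod_jq_0(\gamma_j)$, with $q_0(0)=1$ and $q_0(l)=\rho^{2|l|-1}$ for $l\neq0$, and $\rho=e^{-R/k}$. By the formula for the Poisson kernel,
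$$\sum_lq_0(l)e^{il\vartheta}\ \ge\ 1+\frac1\rho\left(\frac{1-\rho^2}{1+\rho^2}-1\right)=1-\frac{2\rho}{1+\rho^2}\ \ge\ 0 .$$
Hence $q$ is characteristic.

With the Poisson weights $b_n=e^{-R}R^n/n!$, we have
$$(1-p)\,e^{-2R\ell}=\sum_{n\ge0}b_n\Big(1-\frac nR\Big)p^nq,\qquad\sum_{n\ge0}b_n\Big|1-\frac nR\Big|\le R^{-1/2},$$
where the inequality holds because the Poisson law has mean and variance $R$. Each $p^nq$ is characteristic, and $1-p$ acts with norm at most $2$. So (9) implies
$$\limsup_{k\to\infty}\|V-p\star V\|_*\le R^{-1/2}.\tag{10}$$

*Step 4: the diagonal parts are small.* The operator $p\star V$ is the mean, over $N\in\{N_1,\dots,N_k\}$, of the block-diagonal operators $\sum_D1_DV1_D$, where $D$ runs over the cells of $\kappa_N$. By (7),
$$\|1_DV1_D-1_DTc1_DT1_D\|\le2/N .$$
If $D$ is a level cell, then $1_DTc1_DT1_D$ has norm at most $1/N$. If $D$ is light, its norm is at most $\|B^*c1_DA\|\le M^{-1/2}$, by (5). Hence $\|p\star V\|\le M^{-1/2}+3/N_1$.

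Together with (10), this gives $\|V\|_*\le R^{-1/2}+M^{-1/2}$. As $R$ and $M$ are arbitrary, $V=0$.

*Step 5: conclusion.* Given $g,g'\in L^2$, choose a field $c$ of contractions of rank at most one with $\langle cTg,T^*g'\rangle_E=|Tg||T^*g'|$ pointwise. Since $TcT=0$, this product vanishes. So the ranges of $T$ and $T^*$ have disjoint supports.

If $S$ is the support of the range of $T^*$, then $1_ST=0$ and $T1_{\Omega\setminus S}=0$. The set $S$ is initial, so it is $\Omega$ or empty. In both cases $T=0$. ∎

## 4 Feedforward kernel machines

### 4.1 Three or more channels

To apply Theorem 1, we must turn a loop into a failure of uniqueness. First we use isotropy to rule out cancellations between channels. For an $m\times m$ matrix $b$ with entries in a Hilbert space, write $\langle Q,b\rangle=\sum_{j,l}Q_{jl}b_{jl}$. Let $dQ$ be the Haar probability measure on $SO(m)$.

**Lemma 4.** *For $m\ge3$ there is $c_m>0$ such that, for every real matrix $a$ and every Hilbert-valued matrix $b$,*
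$$\int|e^{i\langle Q,a\rangle}-1|^2\,|\langle Q,b\rangle|^2\,dQ\ \ge\ c_m\min(1,|a|^2)\,|b|^2 .$$

*Proof.* Expanding in an orthonormal basis, we may take $b$ real. For $m\ge3$, the standard representation of $SO(m)$ is absolutely irreducible. Schur orthogonality gives $\int\langle Q,a\rangle\,dQ=0$ and $\int\langle Q,a\rangle^2dQ=|a|^2/m$. So for $a\neq0$, the function $\langle\cdot,a\rangle$ is a nonconstant analytic function on a connected manifold. Its level sets and its critical set are null.

If the lemma fails, there are unit matrices $a_k\to a$ and $b_k\to b$, and positive numbers $\rho_k\to\rho\in[0,\infty]$, such that
$$I_k=\frac1{\min(1,\rho_k^2)}\int\big(2-2\cos(\rho_k\langle Q,a_k\rangle)\big)\langle Q,b_k\rangle^2\,dQ\ \longrightarrow\ 0 .$$
If $\rho<\infty$, the normalized integrands converge uniformly to a function that is positive almost everywhere. (For $\rho=0$, this function is $\langle Q,a\rangle^2\langle Q,b\rangle^2$.) This is a contradiction.

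If $\rho=\infty$, take a nonzero smooth function $0\le\eta\le1$ supported away from the critical set of $\langle\cdot,a\rangle$, and insert it in the integral. Integration by parts shows that the cosine term is $O(1/\rho_k)$. Hence $\liminf I_k\ge2\int\eta\,\langle Q,b\rangle^2dQ>0$, again a contradiction. ∎

**Theorem 2.** *Let $K$ be stationary, $\lambda$-Lipschitz, and isotropic with $m\ge3$ channels. The following are equivalent.*

- (a) *$K$ is a kernel machine.*
- (b) *$\mathrm{id}-f$ is injective for every $f\in H$.*
- (c) *$K$ is feedforward.*
- (d) *For all $f\in H$, $\psi\in X$ and $n\ge1$, the $n$-th iterate of $x\mapsto\psi+f(x)$ has Lipschitz constant at most $\big(7\lambda\|f\|/\sqrt n\big)^n$.*

*The filtration in (c) can be chosen of the form $X_t=Y_t^m$.*

*Proof.* We may assume $K\ne0$. We use Proposition 1, identifying $\mathbb R$ with a line in $E$. Clearly (a) implies (b).

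**(b) ⇒ (c).** Let $\iota_j\colon Y\to X$ be the inclusion of the $j$-th channel. By (3), the maps
$$Ay=(\xi\iota_jy)_{j\le m},\qquad By=(\beta\iota_jy)_{j\le m}$$
form a wiring on $Y$, with values in $E^m$. For $u,v\in Y^m$, the tuples $Au$ and $Bv$ are fields of $m\times m$ matrices, with $\xi Qu=\langle Q,Au\rangle$ and $\beta Qv=\langle Q,Bv\rangle$. Isotropy gives $\|\delta_{0,u}v\|=\|\delta_{0,Qu}Qv\|$. Averaging (2) over $Q$ and using Lemma 4, we obtain
$$\|\delta_{0,u}v\|^2\ \ge\ c_m\int\min(1,|Au|^2)\,|Bv|^2\,d\nu .\tag{11}$$

Suppose that this wiring has a loop $g$ with $n$ components, so that $|g|\le N|Tg|$. We compress it to $m$ components with a standard Gaussian $m\times n$ matrix $\Gamma$.

Fix a point of $\Omega$ where $g\ne0$. The Gram matrix of the $n$ components of $Tg$ has a unit eigenvector $\zeta$ with eigenvalue at least $|Tg|^2/n$. Thus $|\Gamma Tg|^2\ge|\Gamma\zeta|^2|Tg|^2/n$. Writing $|\Gamma|$ for the Frobenius norm, we get
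$$\mathbb E\,\frac{|\Gamma g|^2}{|\Gamma Tg|^2}\ \le\ nN^2\,\mathbb E\,\frac{|\Gamma|^2}{|\Gamma\zeta|^2}\ =\ nN^2\left(1+\frac{m(n-1)}{m-2}\right).\tag{12}$$
Here we used that $|\Gamma\zeta|^2$ is chi-squared with $m\ge3$ degrees of freedom, so its reciprocal has mean $1/(m-2)$.

By Fubini's theorem, we can fix $\Gamma$ so that, on $\{g\neq0\}$, the function $\Gamma Tg$ vanishes almost nowhere and $|\Gamma g|^2/|\Gamma Tg|^2$ is integrable. Put $u=B^*\Gamma g\in Y^m=X$. Then $Au=\Gamma Tg$, so $u\ne0$, and
$$\int_{\{g\ne0\}}\frac{|\Gamma g|^2}{\min(1,|Au|^2)}\,d\nu<\infty .$$
By Cauchy–Schwarz and (11), there is a constant $C$ with
$$|\langle u,v\rangle|=|\langle\Gamma g,Bv\rangle|\le C\,\|\delta_{0,u}v\|\qquad\text{for all }v\in X.$$
The Riesz representation theorem gives $f\in H$ with $\langle f,\delta_{0,u}v\rangle=\langle u,v\rangle$ for all $v$. This says that $f(u)-f(0)=u$, contradicting (b).

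So there are no loops, and Theorem 1 provides a depth function $\tau$. The spaces
$$Y_t=\ker\big(1_{\{\tau>t\}}B\big)$$
form a filtration of $Y$, and $Y_s^\perp$ is the closure of the range of $B^*1_{\{\tau>s\}}$.

Let $y\perp Y_{t-}$. For every $s<t$, we have $y\in Y_s^\perp$, so $Ay$ vanishes on $\{\tau\le s\}$. Hence $Ay$ vanishes on $\{\tau<t\}$. If $\nu(\tau=t)>0$, choose $s<t$ with $\{\tau>s\}=\{\tau\ge t\}$. Condition 1 of Definition 5 then shows that $Ay$ vanishes on $\{\tau=t\}$ as well.

Put $X_t=Y_t^m$. For $u\perp X_{t-}$ and $v\in X_t$, we have shown that $|Au||Bv|=0$. Hence $|\xi u||\beta v|=0$, and $\delta_{x,u}v=0$ by (2). Thus $\pi_tf(x+u)=\pi_tf(x)$ for all $f$ and $x$, which is (c).

**(c) ⇒ (d).** We now use the wiring $(\xi,\beta)$ on $X$, with $T=\xi\beta^*$. We first show that it has a depth function.

Let $\Omega_t$ be the support of $\beta X_t$, so that $\Omega_1=\Omega$. If $u\perp X_{t-}$, then applying (2) to the multiples of $u$ shows that $\xi u=0$ on $\Omega_t$. If $g$ vanishes on $\Omega_t$, then $\beta^*g\perp X_t$. Hence each $\Omega_t$ is initial.

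An irreducible set $D$ is therefore either contained in $\Omega_s$ or disjoint from it, for each $s$. Let $t=\inf\{s:D\subset\Omega_s\}$, let $g$ be supported in $D$, and put $u=\beta^*g$. Then $u\perp X_{t-}$. There are two cases.

- If $D\subset\Omega_t$, then $\xi u=0$ on $D$.
- Otherwise $t<1$ and $u\perp X_t$, so $u=\lim_{s\downarrow t}(u-\pi_su)$. Each $\xi(u-\pi_su)$ vanishes on $\Omega_s\supset D$, so again $\xi u=0$ on $D$.

Thus $1_DT1_D=0$, and Lemma 1 gives a depth function $\tau$.

For $c\in L^2(\nu;E)$, define $J_c\in\mathcal L(X)$ by
$$\langle J_cu,v\rangle=\int(\xi u)\,\langle c,\beta v\rangle\,d\nu .$$
By (3), $\|J_c\|\le\lambda\|c\|$. If $c$ is supported in $\{\tau\le t\}$ and $c'$ in $\{\tau\ge t\}$, then $J_cJ_{c'}=0$. Indeed, for bounded $c'$ we have $J_{c'}u=\beta^*((\xi u)c')$, and the general case follows by continuity.

By (1), for any $x,x'$ we have $f(x)-f(x')=J_c(x-x')$ for some $c$ with $|c|\le|\hat f|$. It therefore suffices to bound $\|J_{c_n}\cdots J_{c_1}\|$ when all $|c_j|\le|\hat f|$. We may assume $\lambda\|f\|>0$.

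Cut $\Omega$ using $\tau$, $\mu=|\hat f|^2\nu$ and $M=n$. Split each $c_j$ over the cells and expand the product. A term survives only if it visits the cells in nondecreasing order, and each level cell at most once. With $a_D=\lambda\mu(D)^{1/2}$, the norm of the product is at most the coefficient of $z^n$ in
$$\prod_{D\text{ level}}(1+a_Dz)\prod_{D\text{ light}}(1-a_Dz)^{-1}.$$
Evaluate at $z=\sqrt n/(2\lambda\|f\|)$. The second product is at most $2^n$. The first is at most $e^{n/2}$, since $\sum_{\text{level}}a_D\le\lambda\sqrt n\,\|f\|$. So the coefficient is at most $(4\sqrt e\,\lambda\|f\|/\sqrt n)^n$, and $4\sqrt e<7$.

**(d) ⇒ (a).** On any ball of $H$, one fixed iterate of $x\mapsto\psi+f(x)$ is a $\frac12$-contraction, jointly continuous in $(f,\psi,x)$. By the contraction principle, the map has a unique fixed point, which depends continuously on $(f,\psi)$. ∎

**Remark 1.** The passage from (c) to (a) is a quantitative form, for stationary kernels and arbitrary filtrations, of the subdivision argument in [19, Thm. 5]. It does not use isotropy. The converse direction is the new content of the theorem.

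**Remark 2.** Stationarity cannot simply be omitted. Let $J$ be a quarter turn of $Y=\mathbb R^2$, acting in each channel. Then $H=\mathbb RJ$ is an isotropic Lipschitz kernel machine. It is not feedforward, because $J$ is not nilpotent.

### 4.2 Finite dimension

In finite dimension, isotropy is unnecessary. For analytic kernels with self-adjoint values, as in [19], no symmetry is needed at all.

**Proposition 2.** *Let $\dim X<\infty$, and suppose that $\mathrm{id}-f$ is injective for every $f\in H$. Suppose also that either*

1. *$K$ is stationary and Lipschitz, or*
2. *$K$ is real analytic and has self-adjoint values.*

*Then $K$ is feedforward, with at most $\dim X$ layers.*

*Proof.* We may assume $K\neq0$. Let $W(x,u)$ be the range of $\delta_{x,u}^*$. Injectivity means that $u\notin W(x,u)$ for $u\ne0$. For a subspace $Z$, let $W(Z)$ be the sum of the spaces $W(x,u)$ over $x\in X$ and $u\in Z$. We claim that if $Z\neq0$, then $W(Z)=W(x,u)$ for some $x$ and some nonzero $u\in Z$.

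In case 1, write $(\xi u)(\omega)=\langle\xi_\omega,u\rangle$, and let $S=\{\omega:\xi_\omega\not\perp Z\}$. By Fubini's theorem, almost every $u\in Z$ satisfies $e^{i\xi u}\neq1$ almost everywhere on $S$. For such $u$, if $v\perp W(0,u)$, then $\beta v=0$ on $S$ by (2). Using (2) again, $v\perp W(Z)$.

In case 2, let $p,q\in X\times Z$. The operator $\delta_p^*\delta_q$ is a signed sum of four values of $K$, so it is self-adjoint. Its range therefore lies in $W(p)\cap W(q)$. Choose $p=(x,u)$ with $u\ne0$ and $\dim W(p)$ maximal. For $q$ near $p$, the rank of $\delta_p^*\delta_q$ is at least $\dim W(p)$, so $W(q)=W(p)$. If $v\perp W(p)$, the analytic function $q\mapsto\|\delta_qv\|^2$ vanishes near $p$, hence on all of $X\times Z$. This proves the claim.

Define $Z_0=X$ and $Z_{j+1}=W(Z_j)$. These spaces decrease, because $W$ is monotone. By the claim, they decrease strictly until they reach $0$. Finally, $f(x+u)-f(x)\in Z_{j+1}$ for $u\in Z_j$, so the spaces $Z_j^\perp$ give the required filtration. ∎

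## 5 Recurrent kernel machines

The expectation in (12) is finite because $|x|^{-2}$ is locally integrable in $\mathbb R^m$ for $m\ge3$. We now show that the theorem itself fails for $m\le2$.

Let $k(a,b)=e^{-|a-b|^2}$ on $\mathbb R^m$, with reproducing kernel Hilbert space $H_k$. We consider two choices of a domain $\mathcal O$, a state space $X$, and an operator $G\colon L^2(\mathcal O;\mathbb R^m)\to X$.

**One channel.** Let $\mathcal O=(0,1)$ and $X=L^2(\mathcal O)$, and put
$$Gg(t)=\frac12\int_0^1\operatorname{sgn}(t-s)\,g(s)\,ds .$$

**Two channels.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal O$ be the unit disc, let $X$ be the Sobolev space $W^{1/2,2}(\mathcal O;\mathbb C)$, and put
$$Gg(z)=\frac1\pi\int_{\mathcal O}\frac{g(\zeta)}{z-\zeta}\,d^2\zeta .$$

In both cases, define
$$K(x,y)=G\;k\big(x(\cdot),y(\cdot)\big)\;G^*,\tag{13}$$
where the middle factor is a multiplication operator. The space $H$ consists of the maps
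$$f(x)=G\big[F(\cdot,x(\cdot))\big],\qquad F\in L^2(\mathcal O;H_k^m),$$
with the quotient norm. For $\psi=0$, the first machine solves $x'=F(t,x)$ with $x(1)=-x(0)$. The second solves $\bar\partial x=F(z,x)$, a neural differential equation in a complex variable.

We need the following standard facts on the disc.

- The Cauchy transform $G$ is bounded from $L^p(\mathcal O)$ to $W^{1,p}_{\rm loc}(\mathbb C)$ for $1<p<\infty$. It satisfies $\bar\partial Gg=1_{\mathcal O}g$, and $G\bar\partial\phi=\phi$ for $\phi\in C_c^\infty(\mathcal O)$ [1, Ch. 4].
- There are continuous Sobolev embeddings $W^{1,4/3}\subset W^{1/2,2}\subset L^4$.
- The embedding $W^{1,2}\subset W^{1/2,2}$ is compact, and $C_c^\infty(\mathcal O)$ is dense in $W^{1/2,2}$ [9, Ch. 1].
- If $s\in W^{1,2}_{\rm loc}(\mathbb C)$, then $e^{|s|}\in L^p_{\rm loc}$ for all $p<\infty$ [17].

The uniqueness argument for two channels is the classical similarity principle for generalized analytic functions [18]. See [4] for square-integrable coefficients.

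**Theorem 3.** *For $m=1,2$, the kernel (13) is a stationary, isotropic, Lipschitz kernel machine with self-adjoint values. The only orthogonal projections $\pi$ satisfying $\pi\circ f=\pi\circ f\circ\pi$ for all $f\in H$ are $0$ and $\mathrm{id}$. In particular, $K$ is not feedforward.*

*Proof.* Stationarity and self-adjointness are clear from (13). Isotropy holds because $G$ commutes with $SO(m)$ and $k$ is radial. With $c(z)=\|F(z,\cdot)\|_{H_k^m}$, we have $c\in L^2(\mathcal O)$ and
$$|F(z,a)|\le c(z),\qquad|F(z,a)-F(z,b)|\le\sqrt2\,c(z)\,|a-b|.\tag{14}$$
Hölder's inequality then shows that $K$ is Lipschitz. For $m=1$, use that $G\colon L^1\to X$ is bounded. For $m=2$, use that $X\subset L^4$ and that $G\colon L^{4/3}\to X$ is bounded.

*Uniqueness.* Let $w$ be the difference of two solutions of $x=\psi+f(x)$. By (14), $w=Gg$ with $g\in L^2$ and $g=aw$. Here $a\in L^2(\mathcal O)$ is a scalar function, real if $m=1$ and complex if $m=2$.

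If $m=1$, then $w'=aw$ and $w(1)=-w(0)$. Since $w(t)=w(0)\exp\int_0^ta$, we get $w=0$.

If $m=2$, extend $a$ by zero, and regard $w=Gg$ and $s=Ga$ as functions on $\mathbb C$. Both belong to $W^{1,2}_{\rm loc}$ and tend to $0$ at infinity. The exponential integrability of $s$ justifies the chain and product rules in $W^{1,1}_{\rm loc}$, so
$$\bar\partial(e^{-s}w)=e^{-s}(aw-aw)=0 .$$
By Weyl's lemma and Liouville's theorem, $w=0$.

*Existence and continuity.* The operator $G\colon L^2\to X$ is compact. By (14), the maps in a bounded subset of $H$ take values in a common compact convex subset of $X$. Schauder's theorem therefore gives a solution for every $f$ and $\psi$.

If $(f_n,\psi_n)\to(f,\psi)$, the corresponding solutions stay in a compact set, and each of their limit points solves $x=\psi+f(x)$. By uniqueness, they converge. So $K$ is a kernel machine.

*Recurrence.* Let $\pi$ be as in the statement, and suppose that $Z=\ker\pi$ is nonzero. For $u\in Z$ and $f\in H$, we have $f(u)-f(0)\in Z$. Taking $F(z,a)=g(z)k(a,0)$ gives
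$$G\big[(e^{-|u|^2}-1)\,g\big]\in Z\qquad\text{for all }g\in L^2 .$$
Let $S$ be the support of $Z$. Since $Z$ is closed, it contains the range of $G1_S$. Hence $1_{\mathcal O\setminus S}G1_S=0$.

The integral kernel of $G$ is integrable and nonzero almost everywhere, so $S=\mathcal O$. Thus $Z$ contains the range of $G$, which contains the dense subspace $C_c^\infty(\mathcal O)$. Therefore $\pi=0$.

If $K$ were feedforward, each $\pi_t$ would be $0$ or $\mathrm{id}$. Then $\pi_{t-}=0$ and $\pi_t=\mathrm{id}$ for some $t$, and every $f\in H$ would be constant, which is false. ∎

All separable infinite-dimensional Hilbert spaces are isometric. Theorem 2, Proposition 2 and Theorem 3 therefore combine as follows.

**Corollary 1.** *Every stationary, isotropic, Lipschitz kernel machine on $Y^m$ is feedforward if and only if $m\ge3$ or $\dim Y<\infty$.*

## 6 Conclusions

For stationary, isotropic, Lipschitz kernels with at least three channels, depth is a consequence of well-posedness. The kernel determines a space of neurons, and uniqueness of stable states forces these neurons into an order shared by every map in the space. Architecture search inside such a kernel machine can select connections compatible with that order, but it cannot produce feedback. To obtain feedback while keeping these symmetries and this regularity, one must constrain the weights.

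With one or two channels and infinitely many neurons, feedback needs no constraint. Uniqueness comes instead from the sign of a solution of a scalar differential equation, or from Liouville's theorem.

Theorem 1 may also be useful in operator theory. It replaces compactness with the integrability condition (4), much as hyperboundedness does in Miclo's spectral gap theorem [13].

We have not classified the recurrent machines with $m\le2$, nor the non-stationary kernel machines in infinite dimension.
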